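\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\mA}{{\bf A}}
\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mJ}{{\bf J}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vq}{{\bf q}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\xs}{{\bf x}_t^*}
\newcommand{\vbeta}{\boldsymbol\beta}
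\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp overlap radius of the log-barrier DAC algorithm]{The sharp overlap radius of the log-barrier divide-and-conquer algorithm on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The divide-and-conquer (DAC) algorithm of Emirov, Song and Sun handles inequality constraints on a network by a logarithmic barrier with parameter $t$, and solves subproblems that overlap with radius $R$. We determine how $R$ must grow with $t$. Suppose that the graph has growth exponent $d$, the variables are bounded, some feasible point satisfies the inequalities with margin $\sigma$, and the initial point satisfies them with margin $s$. Then the iterates stay in the domain of the barrier and converge exponentially once $R$ exceeds a constant multiple of
\[
\sigma^{-d}\sqrt t\,\log(2t/\sigma)+\sigma^{-1}\log(1/s).
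\]
The constant does not depend on the size of the network, and the inequality constraints need not be linearly independent. For every integer $d\ge1$ both terms are necessary. Below a constant multiple of the first, the solution can be an unstable fixed point. Below a constant multiple of the second, when that term dominates, a subproblem can become infeasible.
\end{abstract}

\maketitle

\section{Introduction}

Consider the convex program
\begin{equation}\label{problem}
\min_{\vx\in\bR^V}F(\vx)\quad\text{subject to}\quad \mA\vx=\vb\ \text{ and }\ g_l(\vx)\le0,\ l\in U.
\end{equation}
It has one variable at each vertex of a graph $\cG=(V,E)$ of large order $N$, and the objective and the constraints couple only nearby vertices. Emirov, Song and Sun \cite{ESS25}, building on \cite{ESS24}, solve \eqref{problem} by a divide-and-conquer (DAC) algorithm. They first pass to the barrier problem
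\begin{equation}\label{barrier}
\xs=\mathop{\arg\min}_{\mA\vx=\vb}F_t(\vx),\qquad F_t(\vx)=F(\vx)-\frac1t\sum_{l\in U}\log(-g_l(\vx)).
\end{equation}
Each fusion center then repeatedly minimizes $F_t$ over an $R$-neighborhood of its own region, with the other variables frozen, and keeps the values obtained in that region.

The method has two parameters. The barrier parameter $t$ sets the accuracy, since $F(\xs)$ exceeds the optimal value of \eqref{problem} by at most $\#U/t$ \cite[Section 11.2]{BV}. The radius $R$ sets the work and the communication required of a fusion center. We ask how the second parameter has to grow with the first.

A sufficient condition on $R$ is stated in \cite[Theorem 3.3]{ESS25}. It asks for a radius of order at least $M_t^4\log M_t$, where $M_t$ bounds the Hessian of the barrier on the sublevel set of $F_t$ through the initial point. One active constraint with multiplier and gradient of order one already makes this radius at least of order $t^4\log t$. From a distant initial point, $M_t$ can be exponentially large in $tN$, and the required radius then exceeds the diameter of the graph; see Section \ref{sufficient.sec}. There is also a difficulty not addressed in \cite{ESS25}. A point pasted together from local solutions need not lie in that sublevel set, or even in the domain of $F_t$.

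We answer the question up to constant factors. Let $d$ be the growth exponent of $\cG$, let the variables be bounded, and suppose that some feasible point has $g_l\le-\sigma$ for all $l$. The relevant length is
\begin{equation}\label{xi}
\xi=\sigma^{-d}\sqrt t .
\end{equation}
For feasible initial points with $g_l\le -s$ and for large $\xi$, the radius needed in the worst case is of order
\begin{equation}\label{law}
\xi\log\xi+\sigma^{-1}\log(1/s).
\end{equation}
Above this radius the error contracts by $e^{-cR/\xi}$ per iteration, and this rate is optimal up to the value of $c$. At fixed margins, an accuracy of $\varepsilon$ per vertex in the barrier bound therefore costs an overlap of order $\varepsilon^{-1/2}\log(1/\varepsilon)$, whatever the size of the network. In the equality constrained theory of \cite{ESS25}, the exponent $d$ enters only a polynomial prefactor. Here it enters the decay length itself, because inequality constraints can collect forces from a large region and concentrate them on a curve.

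The convergence proof has three steps.
\begin{enumerate}
\item \emph{Multipliers.} The multipliers in a ball of radius $1/\sigma$ have sum $O(\sigma^{-d-1})$. This also holds for a subproblem, outside a boundary layer of width $O(\sigma^{-1}\log(2/s))$.
\item \emph{Decay.} A bound on these sums is enough to make the linearized optimality system decay at the length $\xi$.
\item \emph{Feasibility.} One iteration brings the initial point so close to $\xs$ that pasting can no longer violate an inequality.
\end{enumerate}

For quadratic objectives without constraints, the DAC algorithm is the restricted additive Schwarz iteration \cite{CS,FS}. Rates that improve exponentially with the overlap were obtained for graph-structured problems in \cite{SZA,SAZ20,NSAZ}, and locality under equality constraints was studied in \cite{RT,Brown}. The closest result for inequality constraints is the decay of sensitivity proved in \cite{SAZ22}. It holds near a reference solution, and its uniform version assumes uniform linear independence of the active constraints. We make no such assumption on the inequalities, and the initial point may be far from the solution. A square-root law for the size of Schwarz subdomains, in the different setting of multigrid smoothing for anisotropic diffusion, appears in \cite{KSP}.

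Two of our tools are adaptations of classical ones. Step (1) localizes the standard bound on multipliers by a Slater point (see \cite{NO}), which by itself gives only $O(N/\sigma)$. Step (2) uses the exponential weights of Combes and Thomas \cite{CT} in a metric of Agmon's type \cite{Agmon}. Even without equality constraints, combining step (1) with the condition number bound of \cite{DMS} would give the length $\xi/\sigma$ instead of $\xi$.

Section \ref{setting.sec} lists the assumptions. Section \ref{main.sec} recalls the algorithm and states Theorems \ref{upper.thm}, \ref{unstable.thm} and \ref{breakdown.thm}, which combine to give \eqref{law} in Corollary \ref{sharp.cor}. Section \ref{examples.sec} constructs the two extremal problems, and the proofs are in Section \ref{proofs.sec}.

\section{Problem setting}\label{setting.sec}

Our setting is that of \cite{ESS25} with two changes. A vertex may carry several inequality constraints, and we add the boundedness requirement in Assumption \ref{bounded.ass}.

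\subsection{Graphs of polynomial growth}
The graph $\cG$ is finite, simple and connected. We write $\rho$ for its geodesic distance, with $\rho(i,\emptyset)=\infty$, and $B(i,r)$ for its closed balls.

\begin{assumption}\label{growth.ass}
There are $d\ge1$ and $D_1$ such that $\#B(i,r)\le D_1(r+1)^d$ for all $i\in V$ and $r\ge0$.
\end{assumption}

A matrix indexed by vertices has \emph{width} at most $\omega$ if its $(i,j)$ entry vanishes whenever $\rho(i,j)>\omega$. The norm of a matrix is its operator norm on $\ell^2$.

\subsection{Objective functions}

\begin{assumption}\label{F.ass}
The function $F$ is continuously differentiable, and for all $\vx,\vy\in\bR^V$,
\[
\nabla F(\vx)-\nabla F(\vy)=\mJ(\vx,\vy)(\vx-\vy),
\]
where $\mJ(\vx,\vy)$ is symmetric, has width at most $2m$, and satisfies $c_1\mI\preceq\mJ(\vx,\vy)\preceq L_1\mI$. Here $m\ge1$ and $0<c_1\le L_1$.
\end{assumption}

\subsection{Fusion centers}
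The regions $D_\lambda$ of the fusion centers $\lambda\in\Lambda$ form a partition of $V$. Each region has an extended neighborhood $D_{\lambda,R}\subseteq V$ such that
\begin{equation}\label{extended}
B(i,R)\subseteq D_{\lambda,R}\quad\text{for all } i\in D_\lambda .
\end{equation}
The sizes and shapes of these sets are not restricted. The \emph{fully decentralized} choice is $\Lambda=V$, $D_\lambda=\{\lambda\}$ and $D_{\lambda,R}=B(\lambda,R)$.

\subsection{Constraints}
Write $\mA=[a(k,j)]_{k\in W,j\in V}$, where $W\subseteq V$ may be empty. For $D\subseteq V$, let $W_D$ be the set of $k\in W$ with $a(k,j)\ne0$ for some $j\in D$, and let $\mA_D=[a(k,j)]_{k\in W_D,j\in D}$.

\begin{assumption}\label{A.ass}
The matrix $\mA$ has width at most $2m$, norm at most $L$, and no zero row. There is $c_2>0$ such that $\mA_D\mA_D^T\succeq c_2^2\mI$ for $D=D_{\lambda,R}$, $\lambda\in\Lambda$.
\end{assumption}

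Each index $l\in U$ is attached to a vertex, and $\rho(i,l)$ and $B(l,r)$ refer to that vertex.

\begin{assumption}\label{g.ass}
At most $k_0$ indices $l\in U$ are attached to any vertex. Each $g_l$ is convex and twice continuously differentiable, and depends only on the variables in $B(l,m)$.
\end{assumption}

\begin{assumption}\label{bounded.ass}
Every feasible point of \eqref{problem} satisfies $\|\vx\|_\infty\le M$. For $\|\vx\|_\infty\le M+1$ and $l\in U$, the quantities $\|\nabla F(\vx)\|_\infty$, $\|\nabla g_l(\vx)\|_1$ and $\|\nabla^2g_l(\vx)\|$ are at most $L$.
\end{assumption}

We say that $\vy$ has \emph{margin} $s>0$ if $\mA\vy=\vb$ and $g_l(\vy)\le-s$ for all $l\in U$. Throughout the paper,
\[
t\ge1\quad\text{and}\quad 0<s\le\sigma\le1,
\]
so that $\xi\ge1/\sigma\ge1$. We call $d,D_1,m,c_1,L_1,c_2,k_0,L,M$ the \emph{structural constants}. The letters $C$ and $c$ denote positive numbers that depend only on them and may change from line to line. In particular, they do not depend on $N,R,t,\sigma$ or $s$.

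\section{Divide-and-conquer algorithm and its overlap radius}\label{main.sec}

Let $\Omega=\{\vx:g_l(\vx)<0\text{ for all }l\in U\}$ be the domain of $F_t$. For $D\subseteq V$ and $\vy\in\bR^V$, define
\begin{equation}\label{local}
S_D(\vy)=\arg\min\big\{F_t(\vx):\ \vx\in\Omega,\ \ x_j=y_j\ (j\notin D),\ \ (\mA\vx)_k=b_k\ (k\in W_D)\big\}.
\end{equation}
The function $F_t$ is strongly convex, and its sublevel sets are compact subsets of $\Omega$. Hence $S_D(\vy)$ exists and is unique whenever the constraints in \eqref{local} can be met. The DAC algorithm of \cite[Section 3.2]{ESS25} is
\begin{equation}\label{dac}
\vx^{(n+1)}=T(\vx^{(n)}),\qquad\text{where}\quad T(\vy)_i=S_{D_{\lambda,R}}(\vy)_i\ \text{ for } i\in D_\lambda .
\end{equation}

\subsection{A sufficient radius}\label{sufficient.sec}
Our first theorem holds for every admissible graph and decomposition; see Section \ref{upper.pf} for the proof.

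\begin{theorem}\label{upper.thm}
Let Assumptions \ref{growth.ass}--\ref{bounded.ass} hold. Suppose that some point has margin $\sigma$ and that $\vx^{(0)}$ has margin $s$. There are $C_0,c_0>0$, depending only on the structural constants, such that if
\begin{equation}\label{radius}
R\ge C_0\big(\xi\log(2\xi)+\sigma^{-1}\log(1/s)\big),
\end{equation}
then all iterates in \eqref{dac} exist and belong to $\Omega$. Moreover, $\delta:=e^{-c_0R/\xi}\le1/2$,
\begin{equation}\label{rate}
\|\vx^{(n)}-\xs\|_\infty\le\delta^n\|\vx^{(0)}-\xs\|_\infty,\qquad n\ge0,
\end{equation}
and
\begin{equation}\label{ratep}
\|\vx^{(n+1)}-\xs\|_p\le\delta\,\|\vx^{(n)}-\xs\|_p,\qquad n\ge1,\ \ 1\le p\le\infty .
\end{equation}
\end{theorem}

To compare with \cite[Theorem 3.3]{ESS25}, take $F(\vx)=\frac12\sum_j(x_j-2)^2$, $g_l(\vx)=x_l^2-1$ for $l\in V$, and $\vx^{(0)}={\bf 0}$. Consider the point with one positive coordinate at which $g_l=-e^{-tN/2}$ and all other coordinates equal to $1/2$. For $N\ge8$ it lies in the sublevel set through $\vx^{(0)}$, so $M_t\ge e^{tN}/t$. In contrast, \eqref{radius} applies with $s=\sigma=1$ and does not involve $N$.

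\subsection{A necessary radius}
The next two theorems concern quadratic programs with separable objectives, affine inequalities and no equality constraints. They satisfy Assumptions \ref{growth.ass}--\ref{bounded.ass} with
\begin{equation}\label{constants}
D_1=2^d,\quad m=5,\quad c_1=c_2=1,\quad L_1=2,\quad k_0=10,\quad L=18,\quad M=4 .
\end{equation}
In both theorems the algorithm is fully decentralized. The first shows that neither the rate in Theorem \ref{upper.thm} nor the term $\xi\log\xi$ can be improved; see Section \ref{unstable.pf} for the proof.

\begin{theorem}\label{unstable.thm}
Let $d\ge1$ and $R\ge\max(4,1/\sigma)$ be integers. There is a quadratic program on a $d$-dimensional grid, having a point of margin $\sigma$, with the following properties.
\begin{itemize}
\item[(i)] The map $T$ is smooth near $\xs$, and the spectral radius of $T'(\xs)$ is at least $\frac18\sqrt\xi\,e^{-R/\xi}$.
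\item[(ii)] If $\xi>8^4$ and $R\le\frac14\xi\log\xi$, then $\xs$ is an unstable fixed point of $T$. Furthermore, there is $r_0>0$ such that, for arbitrarily large $n$, some initial point of margin $\sigma$ gives $\|\vx^{(n)}-\xs\|_\infty\ge r_0$.
\end{itemize}
\end{theorem}

The second shows that the initial margin must enter \eqref{radius}; see Section \ref{breakdown.pf} for the proof.

\begin{theorem}\label{breakdown.thm}
Let $R$ be an integer with $1\le R\le\sigma^{-1}\log(\sigma/s)-3$. There are a quadratic program on a path, having a point of margin $\sigma$, and an initial point of margin $s$, such that a subproblem in the second iteration is infeasible. It remains infeasible when all constraints involving only frozen variables are discarded.
\end{theorem}

Fix an integer $d\ge1$ and structural constants no more restrictive than \eqref{constants}. Call an integer radius \emph{safe} if, for all graphs, problems and decompositions that obey these constants and have a point of margin $\sigma$, and for all initial points of margin $s$, the iterates exist and satisfy \eqref{rate} with $\delta=1/2$. Let $R^*(t,\sigma,s)$ be the least positive integer from which on all radii are safe.

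\begin{corollary}\label{sharp.cor}
If $\xi>8^4$, then
\[
c\big(\xi\log\xi+\sigma^{-1}\log(1/s)\big)\le R^*(t,\sigma,s)\le C\big(\xi\log\xi+\sigma^{-1}\log(1/s)\big).
\]
\end{corollary}

This is a worst-case statement, and a particular problem or decomposition may need less overlap. We do not know whether the boundedness of the feasible set can be omitted from Theorem \ref{upper.thm}.

\section{Extremal examples}\label{examples.sec}

We now construct the problems used in Theorems \ref{unstable.thm} and \ref{breakdown.thm}.

\subsection{Two stiff chains in a grid}\label{chains.sec}
The first example consists of two chains of variables on one axis of a grid. Forces collected from transversal slices make the links of the chains stiff. Two levers then amplify the mismatch between values computed by adjacent fusion centers.

Put $P=\lceil1/\sigma\rceil$, $K=\lfloor(R-1)/3\rfloor\ge1$ and
\[
V=\{0,\dots,R+2\}\times\{0,\dots,P-1\}^{d-1}.
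\]
Join two vertices when their $\ell^\infty$ distance is one. Then $\rho$ is the $\ell^\infty$ distance, and $\#B(i,r)\le(2r+1)^d$. We identify the vertex $(i,0,\dots,0)$ with the integer $i$. The \emph{chain variables} are
\begin{align*}
X_0&=x_0,& Y&=x_1,& X_k&=x_{3k-1}\quad(1\le k\le K),\\
X_0'&=x_{R+2},& Y'&=x_{R+1},& X_k'&=x_{3(K+1-k)+1}\quad(1\le k\le K).
\end{align*}
They sit at distinct vertices, because $3K+1\le R$. Let $\mathcal L$ consist of the linear forms
\begin{gather*}
X_k-X_{k-1},\qquad X_k'-X_{k-1}'\qquad(1\le k\le K),\\
X_0-Y-\xi^{-1/2}X_K',\qquad X_0'-Y'-\xi^{-1/2}X_K .
\end{gather*}
Assign these forms to the vertices $3k$, $3(K+1-k)$, $3$ and $3K$, respectively. Each form then involves only variables within distance $5$ of its vertex. For $1\le k\le K$, the vertex $3k$ receives $n_k\in\{2,3,4\}$ forms.

Let $V_k=\{3k\}\times\{0,\dots,P-1\}^{d-1}$ for $1\le k\le K$. These slices contain no chain variables. Make $V_k$ a tree with root $3k$ by choosing, for every other $j\in V_k$, an adjacent parent $j^-\in V_k$ that is one step closer to $3k$. Let $N_j$ be the number of descendants of $j$, including $j$, and put $\phi_k=2n_k(\sigma P)^{1-d}\le8$. The objective is
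\[
F(\vx)=\Big(1-\frac1{16t}\Big)\|\vx\|_2^2-\sum_{k=1}^K\phi_k\sum_{j\in V_k}x_j ,
\]
and the constraints are
\begin{subequations}
\begin{align}
\sigma x_{3k}\pm\Gamma(\vx)-\sigma^d/t&\le0&&\text{for }\Gamma\in\mathcal L\text{ assigned to }3k,\label{ca}\\
x_j-x_{j^-}-(t\phi_kN_j)^{-1}&\le0&&\text{for } j\in V_k\setminus\{3k\},\label{cb}\\
\pm x_j-4&\le0&&\text{for } j\in V.\label{cc}
\end{align}
\end{subequations}
Attach \eqref{ca} to $3k$ and the other constraints to $j$. The constants \eqref{constants} are then valid.

Define $z_j=-1-\sigma\rho(j,3k)$ for $j\in V_k$, and $z_j=0$ outside the slices. Then $\|\vz\|_\infty\le2$ and $g_l(\vz)<-\sigma$ for every constraint. Thus all points near $\vz$ have margin $\sigma$.

For $d=1$ the construction uses only a geodesic with $R+3$ vertices. By giving the remaining vertices uncoupled variables, it can be placed in any graph of diameter at least $R+2$. So the instability at radii of order $\sqrt t\log t$ is not special to grids.

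\subsection{Ratio constraints on a path}\label{ratio.sec}
Let $\cG$ be the path on $\{0,\dots,2R+1\}$. Impose $0\le x_j\le2$ for all $j$, and
\begin{equation}\label{ratio}
x_i-(1+\sigma)x_j\le0\qquad\text{for } 0\le i,j\le2R\ \text{ with }\ 1\le|i-j|\le2 .
\end{equation}
Attach \eqref{ratio} to the vertex $i$. Let $m_j\le4$ be the number of indices $i$ paired with $j$ in \eqref{ratio}, so that $m_{2R+1}=0$. Take
\[
F(\vx)=\frac12\|\vx-{\bf 1}\|_2^2+\frac1t\sum_jm_jx_j\qquad\text{and}\qquad \vx^{(0)}=\frac s\sigma\,{\bf 1}.
\]
The constants \eqref{constants} are valid for every $d\ge1$. The point ${\bf 1}$ has margin $\sigma$, and $\vx^{(0)}$ has margin $s$.

\section{Proofs}\label{proofs.sec}

\subsection{Proof of Theorem \ref{upper.thm}}\label{upper.pf}
The hypotheses of the theorem, apart from \eqref{radius}, are in force throughout this subsection. Since $\sum_je^{-\epsilon\rho(i,j)}=\int_0^\infty\epsilon e^{-\epsilon r}\,\#B(i,r)\,dr$, Assumption \ref{growth.ass} gives
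\begin{equation}\label{tail}
\sum_{j:\,\rho(i,j)\ge r}e^{-\epsilon\rho(i,j)}\le C\epsilon^{-d}e^{-\epsilon r/2},\qquad 0<\epsilon\le1,\ \ r\ge0 .
\end{equation}
The same bound holds for sums over $W$ and over $U$. We also use the Schur test: a matrix whose absolute row and column sums are at most $\beta$ has norm at most $\beta$ on every $\ell^p$. The product of a weight function on $V$ and a vector is taken entrywise.

Let $\cD=\{V\}\cup\{D_{\lambda,R}:\lambda\in\Lambda\}$. We first use a standard Neumann series to obtain a localized right inverse of $\mA$.

\begin{lemma}\label{inverse.lem}
There is $\gamma\in(0,1]$, depending only on the structural constants, with the following property. For $D\in\cD$ and $k\in W_D$, there is a vector $\vbeta_{D,k}$ supported in $D$ such that $\mA\vbeta_{D,k}$ is the $k$-th unit vector of $\bR^W$ and $|\beta_{D,k}(j)|\le Ce^{-\gamma\rho(j,k)}$ for all $j\in V$.
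\end{lemma}

\begin{proof}
For $D=D_{\lambda,R}$, take the $k$-th column of
\[
\mA_D^T(\mA_D\mA_D^T)^{-1}=\sum_{n\ge0}L^{-2}\mA_D^T\big(\mI-L^{-2}\mA_D\mA_D^T\big)^n
\]
and extend it by zero. The $n$-th term has width at most $(4n+2)m$ and norm at most $L^{-1}(1-c_2^2/L^2)^n$, which gives the decay. Rows of $\mA$ outside $W_D$ annihilate every vector supported in $D$, so the image is the $k$-th unit vector. For $D=V$, note that each $k\in W$ belongs to some $W_{D_{\lambda,R}}$, and use the corresponding vector.
\end{proof}

For $\vx\in\Omega$ put $\mu_l(\vx)=-1/(tg_l(\vx))>0$. The optimality condition for $\vw=S_D(\vy)$ provides $\vv\in\bR^W$, supported in $W_D$, such that
\begin{equation}\label{kkt}
\vf:=\nabla F(\vw)+\sum_{l\in U}\mu_l(\vw)\nabla g_l(\vw)+\mA^T\vv\quad\text{vanishes on } D.
\end{equation}
When $D=V$ we have $\vw=\xs$, and we denote the multipliers by $\mu_l^*$ and $\vv^*$. The next lemma bounds local sums of multipliers.

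\begin{lemma}\label{multiplier.lem}
There is $\alpha\in(0,\gamma/8]$, depending only on the structural constants, with the following property. If $D\in\cD$, $\vy$ has margin $s$, and $\vw=S_D(\vy)$, then for every $i\in V$,
\[
\sum_{l\in U}e^{-\alpha\sigma\rho(i,l)}\mu_l(\vw)+\sum_{k\in W}e^{-\alpha\sigma\rho(i,k)}|v_k|
\le C\sigma^{-d-1}\Big(1+s^{-d-1}e^{-\alpha\sigma\rho(i,V\setminus D)/2}\Big).
\]
\end{lemma}

\begin{proof}
The point $\vy$ is admissible in \eqref{local}, so $\vw$ exists. Rows outside $W_D$ involve only frozen variables. Hence $\mA\vw=\vb$, and so $\|\vw\|_\infty\le M$. Write $\mu_l=\mu_l(\vw)$.

Let $\vz$ be any point of margin $\tau\in(0,1]$. Set $\epsilon=\alpha\tau$, $\varphi_j=e^{-\epsilon\rho(i,j)}$, and
\[
\Sigma_1=\sum_{l}\varphi_l\mu_l,\qquad \Sigma_2=\sum_k\varphi_k|v_k| .
\]
Until $\alpha$ is chosen, the constants are independent of it. Pairing \eqref{kkt} with $\vbeta_{D,k}$ gives
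\[
|v_k|\le C+C\sum_le^{-\gamma\rho(k,l)}\mu_l .
\]
Since $\varphi_k\le\varphi_le^{\gamma\rho(k,l)/2}$, it follows from \eqref{tail} that
\begin{equation}\label{sigma2}
\Sigma_2\le C\epsilon^{-d}+C\Sigma_1 .
\end{equation}

The vector $\vu=\vz-\vw$ satisfies $\|\vu\|_\infty\le2M$ and $\mA\vu={\bf 0}$. By convexity,
\[
\mu_l\ip{\nabla g_l(\vw)}{\vu}\le\mu_l\big(g_l(\vz)-g_l(\vw)\big)\le-\tau\mu_l+1/t .
\]
Also $|\varphi_j-\varphi_k|\le C\epsilon\varphi_k$ whenever $\rho(j,k)\le2m$. Therefore
\[
\mu_l\ip{\nabla g_l(\vw)}{\varphi\vu}\le\varphi_l(-\tau\mu_l+1+C\epsilon\mu_l)
\qquad\text{and}\qquad |(\mA(\varphi\vu))_k|\le C\epsilon\varphi_k .
\]
Pairing \eqref{kkt} with $\varphi\vu$ and using \eqref{sigma2}, we obtain
\[
\ip{\vf}{\varphi\vu}\le C\epsilon^{-d}-\tau\Sigma_1+C\epsilon(\Sigma_1+\Sigma_2)
\le C\epsilon^{-d}-(1-C_*\alpha)\tau\Sigma_1
\]
for some $C_*$ depending only on the structural constants. Fix $\alpha=\min(\gamma/8,1/(2C_*))$. As $\vf={\bf 0}$ on $D$ and $\vw=\vy$ off $D$, we arrive at
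\begin{equation}\label{twice}
\Sigma_1+\Sigma_2\le C\tau^{-d-1}+C\tau^{-1}\sum_{j\notin D}\varphi_j\,|f_j|\,|z_j-y_j| .
\end{equation}

We apply \eqref{twice} twice. For $\vz=\vy$ and $\tau=s$, the last sum vanishes. Since $i$ is arbitrary, all $\mu_l$ and $|v_k|$ are at most $Cs^{-d-1}$, and so $\|\vf\|_\infty\le Cs^{-d-1}$. Now take a point $\vz$ of margin $\tau=\sigma$ and estimate the last sum by \eqref{tail}. This gives the assertion.
\end{proof}

The case $D=V$ yields, for all $i\in V$,
\begin{equation}\label{mustar}
\sum_le^{-\alpha\sigma\rho(i,l)}\mu_l^*\le C\sigma^{-d-1}
\qquad\text{and}\qquad \max_l\mu_l^*+\|\vv^*\|_\infty\le C\sigma^{-d-1}.
\end{equation}
We next turn a bound of this kind into decay at the length $\xi$.

\begin{lemma}\label{decay.lem}
Let $\nu_l\ge0$, $l\in U$, satisfy
\begin{equation}\label{admissible}
\sum_le^{-\alpha\sigma\rho(j,l)}\nu_l\le C_1\sigma^{-d-1}\qquad\text{for all } j\in V .
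\end{equation}
Let $\mH=\mJ+\sum_l\mH_l$, where $\mJ$ is a matrix as in Assumption \ref{F.ass}, and each $\mH_l$ is positive semidefinite, is supported in $B(l,m)\times B(l,m)$, and has norm at most $C_1(1+t\nu_l^2)$. Suppose that $D\in\cD$, that $\vu$ is supported in $D$, and that
\begin{equation}\label{linear}
\mA\vu={\bf 0},\qquad \mH\vu+\mA^T\vv=\vf\ \text{ on } D
\end{equation}
for some $\vv\in\bR^W$ and $\vf\in\bR^V$. Then
\[
|u_i|\le C\sum_{j\in D}e^{-c\rho(i,j)/\xi}|f_j|,\qquad i\in V,
\]
where $C$ and $c$ may also depend on $C_1$.
\end{lemma}

\begin{proof}
We may assume that $\vf$ is supported in $D$ and that $\vv$ is supported in $W_D$. Define
\[
h_j=1+\sqrt t\sum_le^{-\gamma\rho(j,l)/4}\nu_l,\qquad j\in V.
\]
Then $h_j\le e^{\gamma\rho(j,k)/4}h_k$ for all $j,k$, and $1+t\nu_l^2\le Ch_j^2$ for $j\in B(l,m)$. Hence $c_1\mI\preceq\mH\preceq C\operatorname{diag}(h_j^2)$, which implies
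\begin{equation}\label{Hbounds}
|H_{jk}|\le Ch_jh_k\qquad\text{and}\qquad\|h^{-1}\mH\vx\|_2^2\le C\ip{\vx}{\mH\vx}\ \text{ for all }\vx .
\end{equation}
The matrix $\mH$ has width at most $2m$.

Give each edge $\{j,k\}$ the length $1/\max(h_j,h_k)$, and let $\rho_h\le\rho$ be the resulting path metric. We claim that
\begin{equation}\label{agmon}
\rho_h(i,j)\ge c\rho(i,j)/\xi-C .
\end{equation}
Put $n=\lceil1/\sigma\rceil$. For $k\in V$ and $j\in B(k,n)$, the inequality $\alpha\sigma\le\gamma/8$ gives
\[
e^{-\gamma\rho(j,l)/4}\le Ce^{-\gamma\rho(j,l)/8}e^{-\alpha\sigma\rho(k,l)}.
\]
Thus, by \eqref{tail} and \eqref{admissible},
\[
\sum_{j\in B(k,n)}h_j\le C\sigma^{-d}+C\sqrt t\,\sigma^{-d-1}\le Cn\xi .
\]
Consider $n$ consecutive edges of a simple path. Their initial vertices are distinct and lie in one ball of radius $n$, and an edge starting at $j$ has length at least $c/h_j$. By the Cauchy--Schwarz inequality, their total length is at least $cn^2/(n\xi)=cn/\xi$. A simple path from $i$ to $j$ contains $\lfloor\rho(i,j)/n\rfloor$ disjoint runs of this kind. Since $n\le2\xi$, this proves \eqref{agmon}.

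Fix $i$ and let $\psi_j=e^{-\epsilon\rho_h(i,j)}$, where $\epsilon\in(0,\gamma/4]$ will be chosen last. Until then the constants are independent of $\epsilon$. We have
\begin{equation}\label{psi}
|\log(\psi_j/\psi_k)|\le C\epsilon/\max(h_j,h_k)\qquad\text{if }\rho(j,k)\le2m .
\end{equation}
Set $\tilde\vu=\psi\vu$ and $\mathcal E=\ip{\tilde\vu}{\mH\tilde\vu}^{1/2}$, so that $\|\tilde\vu\|_2\le C\mathcal E$. By the symmetry of $\mH$, \eqref{Hbounds} and \eqref{psi},
\begin{equation}\label{e1}
\ip{\psi^2\vu}{\mH\vu}=\sum_{j,k}H_{jk}\cosh\Big(\log\frac{\psi_j}{\psi_k}\Big)\tilde u_j\tilde u_k\ge(1-C\epsilon^2)\mathcal E^2 .
\end{equation}
The same two estimates, applied to
\[
(\psi\mH\vu)_j=(\mH\tilde\vu)_j+\sum_kH_{jk}(\psi_j/\psi_k-1)\tilde u_k ,
\]
show that $\|h^{-1}\psi\mH\vu\|_2\le C\mathcal E$.

By \eqref{linear}, $v_k=\ip{\vf-\mH\vu}{\vbeta_{D,k}}$ for $k\in W_D$. The weight $\psi/h$ changes by a factor of at most $e^{\gamma\rho(j,k)/2}$ between $j$ and $k$. Lemma \ref{inverse.lem} and the Schur test therefore give
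\begin{equation}\label{e2}
\|h^{-1}\psi\vv\|_2\le C\big(\|\psi\vf\|_2+\mathcal E\big).
\end{equation}
Since $\mA\vu={\bf 0}$, it also follows from \eqref{psi} that
\begin{equation}\label{e3}
|(\mA(\psi^2\vu))_k|=\Big|\sum_ja(k,j)(\psi_j^2-\psi_k^2)u_j\Big|\le C\epsilon\,\frac{\psi_k}{h_k}\sum_{j\in B(k,2m)}|\tilde u_j| .
\end{equation}
Pair the second equation in \eqref{linear} with $\psi^2\vu$, which is supported in $D$. By \eqref{e1}--\eqref{e3},
\[
(1-C\epsilon^2)\mathcal E^2\le C\mathcal E\|\psi\vf\|_2+C\epsilon\,\mathcal E\big(\|\psi\vf\|_2+\mathcal E\big).
\]
For a sufficiently small constant $\epsilon$ we conclude that
\[
|u_i|=|\tilde u_i|\le C\mathcal E\le C\|\psi\vf\|_2\le C\|\psi\vf\|_1 ,
\]
and \eqref{agmon} completes the proof.
\end{proof}

The matrices $\mH_l$ arise as follows. For $\vx\in\Omega$ with $\|\vx\|_\infty\le M+1$, let $\mH_l(\vx)$ be the average, over the segment from $\xs$ to $\vx$, of
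\[
\nabla^2\big(-t^{-1}\log(-g_l)\big)=t\mu_l^2\,\nabla g_l\nabla g_l^T+\mu_l\nabla^2g_l .
\]
By the convexity of $g_l$, we have $\mu_l\le\max(\mu_l(\vx),\mu_l^*)$ on this segment. Consequently,
\begin{align}
\mH_l(\vx)(\vx-\xs)&=\mu_l(\vx)\nabla g_l(\vx)-\mu_l^*\nabla g_l(\xs),\label{secant}\\
\|\mH_l(\vx)\|&\le C\big(1+t\max(\mu_l(\vx),\mu_l^*)^2\big).\notag
\end{align}
By \eqref{mustar}, $-g_l(\xs)\ge c\sigma^{d+1}/t\ge c\xi^{-2}$. We can therefore fix $r_*=c\xi^{-2}\le1$ such that
\begin{equation}\label{safe}
\|\vx-\xs\|_\infty\le r_*\quad\Longrightarrow\quad\vx\in\Omega\ \text{ and }\ \mu_l(\vx)\le2\mu_l^*\ \text{ for all } l .
\end{equation}

We now estimate one iteration near the solution. The point $\vy$ in the next lemma need not satisfy the equality constraints.

\begin{lemma}\label{near.lem}
There is $\eta=c\xi^{-d-6}\le r_*$ such that, if $\|\vy-\xs\|_\infty\le\eta$, then $T(\vy)$ exists and
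\[
\|T(\vy)-\xs\|_p\le C\xi^{d+4}e^{-cR/\xi}\|\vy-\xs\|_p,\qquad1\le p\le\infty .
\]
\end{lemma}

\begin{proof}
Fix $D=D_{\lambda,R}$. Let $\vq$ equal $\vy-\xs$ off $D$ and zero on $D$, and put
\[
\vp=\vq-\sum_{k\in W_D}(\mA\vq)_k\,\vbeta_{D,k}.
\]
Then $\vp=\vq$ off $D$, the vector $\mA\vp$ vanishes on $W_D$, and
\begin{equation}\label{lift}
|p_i|\le C\sum_{j\notin D}e^{-\gamma\rho(i,j)}|q_j|,\qquad i\in V .
\end{equation}
In particular, $\|\vp\|_\infty\le C\eta\le r_*$ if the constant in $\eta$ is small.

Let $\mathcal K$ be the space of vectors in $\ker\mA$ that are supported in $D$. For $0\le\theta\le1$, the admissible set for $\vw^\theta=S_D(\xs+\theta\vq)$ is $\Omega\cap(\xs+\theta\vp+\mathcal K)$. It contains $\xs+\theta\vp$ by \eqref{safe}. Hence $\vw^\theta$ exists, with $\vw^0=\xs$ and $\vw^1=S_D(\vy)$. All $\vw^\theta$ lie in one compact sublevel set of $F_t$. Any limit point as $\theta\to\theta_0$ satisfies the constraints for $\theta_0$ and the optimality condition $\nabla F_t\perp\mathcal K$, so it equals $\vw^{\theta_0}$. Thus $\vw^\theta$ is continuous in $\theta$.

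Suppose that $\|\vw^\theta-\xs\|_\infty\le r_*$. Subtracting the optimality conditions for $\vw^\theta$ and $\xs$, we see that $\vu=\vw^\theta-\xs-\theta\vp\in\mathcal K$ satisfies \eqref{linear} with
\[
\mH=\mJ(\vw^\theta,\xs)+\sum_l\mH_l(\vw^\theta)\qquad\text{and}\qquad\vf=-\theta\mH\vp .
\]
By \eqref{mustar} and \eqref{safe}, Lemma \ref{decay.lem} applies with $\nu_l=2\mu_l^*$. The entries of $\mH$ are bounded by $Ct\sigma^{-2d-2}\le C\xi^4$. Taking $c\le\gamma/2$ and using \eqref{lift}, we get
\begin{equation}\label{kernel}
|(\vw^\theta-\xs)_i|\le C\xi^4\sum_{j\notin D}e^{-c\rho(i,j)/\xi}|q_j|,\qquad i\in V .
\end{equation}
Hence $\|\vw^\theta-\xs\|_\infty\le C\xi^{d+4}\eta\le r_*/2$, provided the constant in $\eta$ is small.

The continuous function $\theta\mapsto\|\vw^\theta-\xs\|_\infty$ therefore starts at zero and takes no value in $(r_*/2,r_*]$. So it stays below $r_*$, and \eqref{kernel} holds for $\theta=1$. For $i\in D_\lambda$, the sum in \eqref{kernel} involves only vertices with $\rho(i,j)>R$, by \eqref{extended}. The lemma follows from \eqref{tail} and the Schur test.
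\end{proof}

It remains to treat the first iteration. Multipliers near the boundary of a subproblem may be large, so we leave them out of the linear system. This is why the two terms in \eqref{radius} add.

\begin{lemma}\label{first.lem}
If $\vy$ has margin $s$, $R\ge8m$ and $e^{-\alpha\sigma R/8}\le s^{d+1}$, then $T(\vy)$ exists and
\[
\|T(\vy)-\xs\|_\infty\le C\xi^{d+2}e^{-cR/\xi}.
\]
\end{lemma}

\begin{proof}
Fix $i\in D_\lambda$, let $D=D_{\lambda,R}$, and let $\vw=S_D(\vy)$ and $\vv$ be as in Lemma \ref{multiplier.lem}. Every $j\in B(i,3R/4)$ has $\rho(j,V\setminus D)>R/4$. So the sums in that lemma, centered at such a vertex $j$, are at most $C\sigma^{-d-1}$. In particular, the same bound holds for $\mu_l(\vw)$ and $|v_k|$ within distance $R/2$ of $i$.

Let $U'=\{l\in U:\rho(i,l)\le R/2\}$. Put $\nu_l=\mu_l(\vw)+\mu_l^*$ for $l\in U'$, and $\nu_l=0$ otherwise. Condition \eqref{admissible} holds for $j\in B(i,3R/4)$ by the preceding paragraph and \eqref{mustar}. Any other $j$ is at distance more than $R/4$ from $U'$, and then \eqref{tail} gives
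\[
\sum_le^{-\alpha\sigma\rho(j,l)}\nu_l\le C\sigma^{-d-1}\sigma^{-d}e^{-\alpha\sigma R/8}\le C\sigma^{-d-1}.
\]
Thus \eqref{admissible} holds for all $j$.

Let $\vu=\vw-\xs$, so that $\mA\vu={\bf 0}$. Let $\vv'$ equal $\vv-\vv^*$ on $W\cap B(i,R/2)$ and zero elsewhere. Define
\[
\mH=\mJ(\vw,\xs)+\sum_{l\in U'}\mH_l(\vw)\qquad\text{and}\qquad\vf'=\mH\vu+\mA^T\vv' .
\]
The omitted constraints involve no variable in $B(i,R/4)$. On this ball $\vf'$ is therefore the difference of the optimality conditions for $\vw$ and $\xs$, and it vanishes. By \eqref{secant} and the multiplier bounds, $\|\vf'\|_\infty\le C\sigma^{-d-1}\le C\xi^2$. Lemma \ref{decay.lem}, applied on the set $V$, and \eqref{tail} now give
\[
|u_i|\le C\xi^2\sum_{j:\,\rho(i,j)>R/4}e^{-c\rho(i,j)/\xi}\le C\xi^{d+2}e^{-cR/\xi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper.thm}]
Let $c_0$ be half the smaller of the constants in the exponents of Lemmas \ref{near.lem} and \ref{first.lem}. By \eqref{radius}, $\delta\le(2\xi)^{-c_0C_0}$. For a sufficiently large $C_0$ we therefore have $\delta\le1/2$, the hypotheses of Lemma \ref{first.lem} hold for $\vx^{(0)}$, and the two lemmas give
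\begin{gather}
\|T(\vy)-\xs\|_p\le\delta\|\vy-\xs\|_p\qquad\text{whenever }\|\vy-\xs\|_\infty\le\eta,\label{contract}\\
\|\vx^{(1)}-\xs\|_\infty\le\delta\eta .\label{enter}
\end{gather}
By induction, every $\vx^{(n)}$ with $n\ge1$ exists and lies within $\eta$ of $\xs$ in the maximum norm. It belongs to $\Omega$ by \eqref{safe}, and \eqref{ratep} follows from \eqref{contract}. For $n=1$, the estimate \eqref{rate} follows from \eqref{contract} if $\|\vx^{(0)}-\xs\|_\infty\le\eta$, and from \eqref{enter} otherwise. For larger $n$ it follows from \eqref{ratep}.
\end{proof}

\subsection{Proof of Theorem \ref{unstable.thm}}\label{unstable.pf}
We use the problem of Section \ref{chains.sec}. At $\vx={\bf 0}$, the constraints \eqref{ca} have multipliers $\sigma^{-d}$ and the constraints \eqref{cb} have multipliers $\phi_kN_j$. In $\nabla F_t({\bf 0})$ the terms $\pm\Gamma$ cancel in pairs, and so do the terms from \eqref{cc}. What remains at a vertex $j\in V_k\setminus\{3k\}$ is
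\[
-\phi_k+\phi_kN_j-\phi_k(N_j-1)=0,
\]
and what remains at the root $3k$ is $-\phi_kP^{d-1}+2n_k\sigma^{1-d}=0$. Hence $\xs={\bf 0}$.

The objective and \eqref{cc} together contribute $2\|\vx\|_2^2$ to $\ip{\vx}{\nabla^2F_t({\bf 0})\vx}$. A pair of constraints \eqref{ca} contributes
\[
t\sigma^{-2d}\big((\sigma x_{3k}+\Gamma(\vx))^2+(\sigma x_{3k}-\Gamma(\vx))^2\big)=2\xi^2\big(\sigma^2x_{3k}^2+\Gamma(\vx)^2\big).
\]
So the Hessian does not couple the chain variables to the others. On the chain variables its quadratic form is $2Q$, where
\[
Q=Y^2+Y'^2+\sum_{k=0}^K\big(X_k^2+X_k'^2\big)+\xi^2\sum_{\Gamma\in\mathcal L}\Gamma^2 .
\]
The form $Q$ is unchanged when primed and unprimed variables are exchanged.

By the implicit function theorem, each $S_D$ is smooth near ${\bf 0}$, and $S_D'({\bf 0})\vy$ minimizes the Hessian form among vectors equal to $\vy$ off $D$. Thus $T$ is smooth near ${\bf 0}$, and the space of chain variables is invariant under $T'({\bf 0})$. A fusion center at one of the axis vertices $2,\dots,R$ freezes no chain variable, so its row in this block is zero. Among the chain variables, the center of $X_0$ freezes exactly $X_0'$ and $Y'$, while the center of $Y$ freezes only $X_0'$. The same holds with primes exchanged. Therefore the spectrum of $T'({\bf 0})$ contains that of its block on $(X_0,Y,X_0',Y')$, which has the form
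\[
\begin{bmatrix}{\bf 0}&{\bf Z}\\ {\bf Z}&{\bf 0}\end{bmatrix},\qquad
{\bf Z}=\begin{bmatrix}\zeta&*\\ {*}&0\end{bmatrix}.
\]
Here $\zeta$ is the value of $X_0$ at the minimizer of $Q$ subject to $X_0'=1$ and $Y'=0$. Since ${\bf Z}$ has trace $\zeta$, the spectral radius of $T'({\bf 0})$ is at least $|\zeta|/2$.

To estimate $\zeta$, first minimize over $Y$. With $\kappa=\xi^2/(1+\xi^2)$ and $X_0'=1$, the remaining function is
\begin{multline*}
\sum_{k=0}^K\big(X_k^2+X_k'^2\big)+\xi^2\sum_{k=1}^K\big((X_k-X_{k-1})^2+(X_k'-X_{k-1}')^2\big)\\
+\kappa\big(X_0-\xi^{-1/2}X_K'\big)^2+\xi^2\big(1-\xi^{-1/2}X_K\big)^2 .
\end{multline*}
It does not increase when the variables are replaced by their absolute values. Its unique minimizer is therefore nonnegative. With $\Delta_k=\xi^2(X_{k+1}-X_k)$, the stationarity equations for $X_0,\dots,X_K$ read
\begin{gather*}
\Delta_0=X_0+\kappa\big(X_0-\xi^{-1/2}X_K'\big)\le2X_0,\qquad \Delta_k=\Delta_{k-1}+X_k\quad(0<k<K),\\
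\xi^{3/2}=\Delta_{K-1}+(1+\xi)X_K .
\end{gather*}
Let $\omega=1+2/\xi$. Since $X_{k+1}=X_k+\xi^{-2}\Delta_k$ and $2\xi+\omega\le2\xi\omega$, induction gives
\[
X_k\le\omega^kX_0\quad(0\le k\le K)\qquad\text{and}\qquad\Delta_k\le2\xi\omega^kX_0\quad(0\le k<K).
\]
The last stationarity equation and $2K\le R$ now imply
\[
\xi^{3/2}\le4\xi\omega^KX_0\le4\xi e^{R/\xi}X_0 .
\]
Thus $\zeta\ge\frac14\sqrt\xi\,e^{-R/\xi}$, which proves (i).

Under the hypotheses of (ii), the spectral radius is at least $\xi^{1/4}/8>1$. A fixed point of a $C^2$ map is Lyapunov unstable if the derivative there has spectral radius greater than one \cite[Theorem 5.1.5]{Henry}. So there are a small $r_0>0$ and points $\vy$ arbitrarily close to ${\bf 0}$ whose orbits reach norm at least $r_0$. The first time at which this happens tends to infinity as $\vy\to{\bf 0}$, because $T$ is continuous and fixes ${\bf 0}$.

Finally, let $\vz$ be the point defined in Section \ref{chains.sec}. Since $R\ge P-1$ and $3\le3k\le R-1$ for $1\le k\le K$, every ball $B(\lambda,R)$ contains all the slices $V_k$, and hence the support of $\vz$. As $S_D(\vy)$ depends only on the values of $\vy$ off $D$, we have $T(\vz+\vy)=T(\vy)$. For small $\vy$, the point $\vz+\vy$ has margin $\sigma$, and its orbit agrees with that of $\vy$ from the first step on. This proves (ii). \qed

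\subsection{Proof of Theorem \ref{breakdown.thm}}\label{breakdown.pf}
We use the problem of Section \ref{ratio.sec}. At ${\bf 1}$, the gradients of the two box terms for each variable cancel, and each constraint \eqref{ratio} has multiplier $1/(t\sigma)$. The $j$-th partial derivative of the barrier is thus
\[
m_j\,\frac{1-(1+\sigma)}{t\sigma}=-\frac{m_j}{t}.
\]
Hence $\xs={\bf 1}$.

In the first iteration, the center $R$ freezes only the uncoupled variable $x_{2R+1}$, so $x_R^{(1)}=1$. The center $R-1$ freezes $x_{2R}=s/\sigma$, so \eqref{ratio} gives $x_{R-1}^{(1)}\le(1+\sigma)^{R+1}s/\sigma$.

In the second iteration, the center $2R+1$ freezes $x_{R-1}$ and $x_R$, while $x_{R+1}$ is free. Two of the constraints involving $x_{R+1}$ require
\[
1=x_R^{(1)}\le(1+\sigma)x_{R+1}\le(1+\sigma)^2x_{R-1}^{(1)}\le(1+\sigma)^{R+3}\frac s\sigma<e^{(R+3)\sigma}\frac s\sigma\le1 ,
\]
which is impossible. \qed

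\subsection{Proof of Corollary \ref{sharp.cor}}
The upper bound follows from Theorem \ref{upper.thm}. The integer $\lfloor\frac14\xi\log\xi\rfloor$ is at least $\max(4,1/\sigma)$, and it is not safe by Theorem \ref{unstable.thm}(ii). Hence $R^*\ge\frac14\xi\log\xi$. Theorem \ref{breakdown.thm} gives $R^*\ge\sigma^{-1}\log(\sigma/s)-3$. Since $\sigma^{-1}\log(1/\sigma)\le\xi\log\xi\le4R^*$, it follows that $\sigma^{-1}\log(1/s)\le5R^*+3\le8R^*$. Together these estimates give the lower bound with $c=1/12$. \qed

\end{document}
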